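# ON THE SPEEDS NEEDED FOR THE TRANSVERSALITY CONDITION IN BOUNDED DISCOUNTED PROBLEMS

Claude

*Autonomous unpublished manuscript*

Michel proved that, with a nonnegative integrand, shadow prices tend to zero if the speeds available along the optimal path contain a fixed neighborhood of 0. We determine what remains when this neighborhood is replaced by an arbitrary compact set. The discount rate is positive, the control set is compact, and the path stays in a compact set near which the value function is bounded below. If the speeds leave one direction of prices unrestricted, some price path has lower limit zero, but all may be unbounded. If they leave two, all price paths may tend to infinity at any prescribed exponential rate. This happens even in a polynomial, locally controllable problem with a unique optimal solution and a unique, normal multiplier. For smooth control-affine problems with interior controls and an integrand concave in the control, spanning by Lie brackets of length at most two implies transversality, and spanning by brackets of length at most three does not.

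## 1. INTRODUCTION

SHADOW PRICES need not vanish at infinity along an optimal path (Halkin [**9**]). Michel [**14**] showed that the maximized Hamiltonian does vanish. He deduced that the prices vanish too when the integrand is nonnegative and the state can be moved in every direction at a fixed speed. He also pointed out that this assumption is restrictive, since it requires a set of speeds of full dimension. Our question is how much of it can be removed.

Later work mostly makes assumptions of another kind: growth conditions such as a dominating discount [**4**, **5**], conditions which make the value function Lipschitz [**7**], or the possibility of scaling down the optimal path [**6**, **10**]. Khlopin [**11**, **12**, **13**] needs no such assumption, but his general conditions describe the initial price by limits of finite horizon prices and do not make the price vanish. On the negative side, Halkin's example is undiscounted. Aseev and Kryazhimskii [**4**, Section 6] have a discounted example, in which the path approaches a singularity of the integrand. We know of no earlier counterexample which is at once discounted, bounded, smooth and controllable, and of no classification of the sets of speeds.

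Section 2 gives such a classification for bounded discounted problems. There are exactly three cases, and only in Michel's case (up to convexification) is the zero limit guaranteed. Section 3 asks whether the missing speeds can be replaced by controllability, or by speeds which shrink with time, and finds the threshold for each. The counterexamples are constructed in Section 4. The Appendix contains the remaining proofs.

## 2. CLASSIFICATION OF THE SETS OF SPEEDS

The problem is to *maximize*

$$(1)\qquad \int_0^\infty e^{-rt}g(X(t),C(t))\,dt$$

*subject to*

$$(2)\qquad \dot X(t)=f(X(t),C(t)),\qquad X(0)=X_0.$$

The state lies in an open set $E\subset R^n$. Controls are piecewise continuous, with values in a compact metric space $B$. The functions $f,g,f_X,g_X$ are continuous on $E\times B$, and $r>0$. A trajectory is admissible if (1) converges, and optimal if it maximizes (1) among admissible trajectories. The value function $V(X_0)$ is the supremum of (1). The letter $L$ denotes positive constants which may change from line to line.

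DEFINITIONS: An optimal solution $(\bar X,\bar C)$ is *confined* if $\bar X$ stays in a compact subset of $E$ on a neighborhood of which $V$ is bounded below. Write $A(t)$, $\bar g(t)$, $\bar g_X(t)$ for the values of $f_X,g,g_X$ along the solution. A *multiplier* is a nonzero pair $(a,P(\cdot))$, with $a\ge0$, such that

$$(3)\qquad \dot P=-ae^{-rt}\bar g_X-PA,$$

such that the Hamiltonian $H=ae^{-rt}g(\bar X(t),c)+P(t)\cdot f(\bar X(t),c)$ is maximized over $B$ by $\bar C(t)$ at the continuity points of $\bar C$, and such that its maximum is

$$(4)\qquad M(t)=ra\int_t^\infty e^{-rs}\bar g(s)\,ds.$$

It is *normal* if $a>0$. The *transversality condition* is $P(t)\to0$.

Michel's theorem [**14**] states that every optimal solution has a multiplier. For a confined solution, the maximum condition and (4) give

$$(5)\qquad P(t)\cdot f(\bar X(t),c)\le Lae^{-rt}\qquad\text{for all }c\in B.$$

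Let $W$ be a nonempty compact subset of $R^n$. We say that the solution *admits the speeds* $W$ if, for every large $t$, the set $f(\bar X(t),B)$ contains $O(t)W$ for some orthogonal matrix $O(t)$. In our counterexamples $O(t)$ will be the identity. Define

$$W^\circ=\{p:\ p\cdot w\le0\text{ for all }w\in W\},\qquad d(W)=\dim\operatorname{span}W^\circ .$$

Thus $d(W)$ counts the independent price directions on which the speeds $W$ place no bound through (5). It is zero exactly when 0 is interior to the convex hull of $W$. It is one if $W$ is a ball about 0 in a hyperplane, or a full ball with 0 on its boundary. It is at least two if $W$ is a polytope and 0 lies on a face of codimension two.

The case $d(W)=1$ requires a multiplier selected as follows. Put $\omega(t)=(1+t)^2e^{-rt}$.

LEMMA 1: *For a confined optimal solution there exist a multiplier $(a,P)$, a constant $L$, a sequence of horizons $T\to\infty$, Lipschitz functions $P_T$ and bounded measurable functions $\varepsilon_T\ge0$ on $[0,T]$, such that* (i) *$P_T(T)=0$, and $P_T(t)\to P(t)$ for each $t$;* (ii) *the integrals of $\varepsilon_T$ over intervals of length one tend to zero, uniformly in the interval;* (iii) *for almost all $t\le T$,*

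$$(6)\qquad \max\Big\{|\dot P_T+P_TA|,\ \max_{c\in B}P_T\cdot f(\bar X,c)\Big\}\le L(\varepsilon_T|P_T|+\omega).$$

PROOF: See the Appendix.

THEOREM 1: *Fix $r>0$ and a nonempty compact set $W\subset R^n$. Consider the confined optimal solutions which admit the speeds $W$.*

(i) *If $d(W)=0$, each multiplier of such a solution is normal, and $e^{rt}P(t)$ is bounded.*

(ii) *If $d(W)=1$, each such solution has a multiplier with*

$$\liminf_{t\to\infty}e^{\gamma t}|P(t)|=0\qquad\text{for every }\gamma<r.$$

(iii) *If $d(W)\ge1$, then for each $K>0$ some problem with $g\ge0$ has such a solution, all of whose multipliers satisfy*

$$(7)\qquad \limsup_{t\to\infty}e^{-Kt}|P(t)|=\infty.$$

(iv) *If $d(W)\ge2$, statement* (iii) *holds with* (7) *replaced by*

$$(8)\qquad \lim_{t\to\infty}e^{-Kt}|P(t)|=\infty.$$

PROOF: See the Appendix for (i) and (ii), and Example 1 for (iii) and (iv).

REMARKS: Part (i) is Michel's corollary in the present setting. Part (ii) needs no concavity and no relation between $r$ and the dynamics. It holds for a suitable multiplier, which we do not claim to be normal.

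Confinement cannot be dropped from (ii). In the example from [**4**] mentioned above, $r=1$, $g=-\log x$, $\dot x=c-x$, $c\in[0,1]$ and $x(0)=1/2$. The optimal control is 0, and it admits the speeds $[0,1/2]$, for which $d=1$. But $P\le0$ and $\dot P=P+2a$ force $P(t)\le P(0)<0$.

## 3. APPLICATION TO CONTROLLABLE SYSTEMS

A direction which is not available at once may be reached by combining controls. Suppose that $B\subset R^m$ is compact and convex and that

$$(9)\qquad f(X,c)=F_0(X)+\sum_{i=1}^m c_iF_i(X).$$

We call the system *$k$-generating* if $F_1,\dots,F_m$ and their Lie brackets of length at most $k$ span $R^n$ at each point of $E$. Here $[F_i,F_j]=F_j'F_i-F_i'F_j$ has length two. If $F_0=0$ and 0 is interior to $B$, such a system is small-time locally controllable at every point, by the Rashevskii–Chow theorem [**2**].

THEOREM 2: *Let system* (9) *be 2-generating, let $F_0,\dots,F_m$ and $g$ be of class $C^2$, and let $g$ be concave in $c$. Then an optimal solution which stays in a compact subset of $E\times\operatorname{int}B$ has a normal multiplier with $e^{rt}P(t)$ bounded.*

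PROOF: See the Appendix.

The proof is a quantitative form of Goh's second order argument [**8**; **2**, Chapter 20], which Agrachev and Lee [**1**] used to obtain Lipschitz costs in finite horizon. Our main counterexample shows that the number two cannot be raised.

THEOREM 3: *Let $r>0$, $K>-r$, $d\in\{1,2\}$ and $n\ge4+2d$. There is a problem of the form* (9) *with the following properties.*

(i) *$E$ and $B$ are bounded cubes centered at 0, $F_0=0$, $f$ and $g$ are polynomials, and $g$ is positive and strictly concave in $c$.*

(ii) *The optimal solution is unique and confined. It stays in a compact subset of $E\times\operatorname{int}B$, and its sets of speeds contain a fixed ball about 0 of dimension $n-d$.*

(iii) *The multiplier is normal and unique up to a positive factor. It satisfies* (7) *if $d=1$, and* (8) *if $d=2$.*

*One may require in addition either that* (a) *the system is 3-generating, or that* (b) *for a prescribed $\gamma>r+K$, the set $f(\bar X(t),B)$ contains the ball of $R^n$ with center 0 and radius $e^{-\gamma t}$ for all $t$.*

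PROOF: See Example 2.

REMARK: If the speeds contain the ball of radius $e^{-\gamma t}$, where $\gamma>0$, then (5) gives $|P(t)|\le Le^{(\gamma-r)t}$. By (b), the exponent $\gamma-r$ cannot be lowered. In particular, Michel's fixed neighborhood may be allowed to shrink at any rate below $r$, and at no rate above $r$.

COROLLARY: *If $n\ge8$, the problems in parts* (iii) *and* (iv) *of Theorem 1 can be chosen polynomial, with a unique optimal solution and a multiplier which is normal and unique up to a positive factor.*

PROOF: See Example 2.

## 4. THE COUNTEREXAMPLES

Let $d\in\{1,2\}$ and write $X=(\theta,x)\in R^{n-d}\times R^d$. When a set $W$ with $d(W)\ge d$ is given, we choose linear coordinates in which $x_1,\dots,x_d$ are independent linear forms belonging to $W^\circ$. Then, for $R$ large,

$$(10)\qquad W\subset[-R,R]^{n-d}\times[-R,0]^d.$$

Properties (7) and (8) do not depend on the coordinates. Both examples use growth rates which are periodic in the logarithm of time, a device due to Perron [**15**].

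EXAMPLE 1—*A degenerate problem in every dimension*: Take $E=(-1,1)^n$, $X_0=0$, $g=\sum_i(1+x_i)$, and

$$\dot\theta=v,\qquad \dot x_i=b_ix_i-w_i.$$

The components of the controls $v$ and $b$ lie in $[-R,R]$, and those of $w$ in $[0,R]$. Every trajectory has $x_i\le0$. So $X=0$, $v=0$, $w=0$ is optimal whatever $b(\cdot)$ may be. This solution is confined, and it admits the speeds $W$ by (10).

Let $\mu=e^{2\pi}(r+K+1)$ and $R>K+1+3\mu$. Choose $b_i=\dot\Phi_i/\Phi_i$, where

$$\Phi_i(t)=\exp\{-t[K+1+\mu+(-1)^i\mu\sin\log(1+t)]\}.$$

For any multiplier, the maximum condition shows that the price of $\theta$ is zero and that the price $P_i$ of $x_i$ is nonnegative. By (3), the derivative of $P_i\Phi_i$ is $-ae^{-rt}\Phi_i$. If $a=0$, some $P_i(0)$ is positive, and $P_i(t)\ge P_i(0)e^{(K+1)t}$. If $a>0$, then

$$P_i(t)\ge\frac a{\Phi_i(t)}\int_t^\infty e^{-rs}\Phi_i(s)\,ds.$$

Some $s\in[t,e^{2\pi}(1+t)]$ has $\Phi_i(s)=e^{-(K+1)s}$. Since $b_i$ is bounded, the interval $[s,s+1]$ contributes at least $e^{-\mu t}/L$ to the integral. Hence $P_i(t)\ge ae^{(K+1)t}/L$ whenever $(-1)^i\sin\log(1+t)\ge0$. This gives (7) for $d=1$ and (8) for $d=2$.

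As in Halkin's example, there are many optimal controls. Moreover, positive values of $x_i$ cannot be reached. The next example has neither defect.

EXAMPLE 2—*A controllable polynomial problem*: We prescribe the prices first, and then build a problem around them.

*Constants.* Choose $K_1>K$, an integer $N\ge2$ and a number $\sigma>1$. Put

$$\beta=\frac{2K_1+(N+1)r}{(N-1)r}>1,\qquad \mu=r\beta\sigma,\qquad \kappa=\frac{2\pi}{\log\sigma}.$$

We require

$$(11)\qquad \gamma>\frac N{N-1}(K_1+r),\qquad \gamma\ge K_1+\frac{r+\mu}2.$$

For alternative (a), take $N=2$ and $\gamma$ large. For alternative (b), take $K_1<\gamma-r$. Both right sides in (11) tend to $K_1+r$ as $N\to\infty$ and $\sigma\to1$, so (11) can be met.

Define

$$\chi_1(\xi)=K_1-(K_1+\mu)\Big(\frac{1+\xi}2\Big)^j,\qquad \chi_2(\xi)=\chi_1(-\xi),$$

with the integer $j$ so large that $\chi_1(0)>K$. On $[-1,1]$, each $\chi_i$ is at most $K_1$ and has minimum $-\mu$, while $\max(\chi_1,\chi_2)\ge\chi_1(0)$.

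*The reference path.* Let $\theta=(\rho,\xi,\zeta,y,z_1,\dots,z_d)$ and

$$k_i(\theta)=\chi_i(\xi)-\kappa(1-\rho)\zeta\chi_i'(\xi).$$

Let $\Omega(\theta)$ be the vector field of the system

$$\dot\rho=-\eta\rho^2,\quad \dot\xi=-\eta\kappa\rho\zeta,\quad \dot\zeta=\eta\kappa\rho\xi,\quad \dot y=-\frac\gamma Ny,\quad \dot z_i=\frac{k_i(\theta)+r-\gamma}{\ell}\,z_i.$$

If $n>4+2d$, append to $\theta$ further coordinates, with zero initial values and zero components of $\Omega$. The equation for $y$ is contracting. The other components have arbitrarily small Lipschitz constants on $(-2,2)^{n-d}$ if $\eta>0$ is small and the integer $\ell$ is large. We fix $\eta$ and $\ell$ so that, on this cube,

$$(12)\qquad (\Omega(\theta)-\Omega(\theta'))\cdot(\theta-\theta')\le\tfrac r4|\theta-\theta'|^2.$$

Let $\bar\theta$ solve $\dot\theta=\Omega(\theta)$, starting from $\zeta=0$ and $\rho=\xi=y=z_i=1$. With $\tau=1+\eta t$,

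$$\bar\rho=1/\tau,\qquad \bar\xi=\cos(\kappa\log\tau),\qquad \bar\zeta=\sin(\kappa\log\tau),\qquad \bar y^N=e^{-\gamma t}.$$

The intended prices are

$$(13)\qquad p_i(t)=\exp\{t\,\chi_i(\bar\xi(t))\}.$$

Since $\eta t\bar\rho=1-\bar\rho$, differentiation gives

$$(14)\qquad \dot p_i=k_i(\bar\theta)p_i,\qquad e^{-rt}\bar z_i^{\,\ell}=p_i\bar y^N.$$

As $\gamma>K_1+r$, all coordinates of $\bar\theta$ stay in $[-1,1]$.

*The problem.* Take $E=(-2,2)^n$, $X_0=(\bar\theta(0),0)$, and $R>1+\sup_E(|\Omega|+|k|)$. The controls $v,b,u$ have components in $[-R,R]$, and the disposal controls $w$ have components in $[0,R]$. Set

$$(15)\qquad \dot\theta=v,\qquad \dot x_i=b_ix_i+y^Nu_i-w_i,$$

$$g=G-\sum_iz_i^\ell u_i-\Lambda\Psi,\qquad \Psi=|v-\Omega(\theta)|^2+|b+k(\theta)|^2+|u|^2+|w|^2+|x|^2.$$

A negative $u_i$ sells good $i$ and gives an immediate gain of first order, whereas the penalty $\Psi$ is quadratic. The main point is that the penalty nevertheless dominates over the whole horizon.

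LEMMA 2: *There is a constant $L_0$, independent of $G$ and $\Lambda$, such that every admissible trajectory of* (15) *satisfies, for each $i$,*

$$-\int_0^\infty e^{-rt}z_i^\ell u_i\,dt\le L_0Q,\qquad\text{where }Q=\int_0^\infty e^{-rt}\Psi\,dt.$$

PROOF: See the Appendix.

Choose $\Lambda>dL_0$, and then $G$ so large that $g>0$. The criterion is at most $G/r-(\Lambda-dL_0)Q$. So the unique optimal solution is the trajectory with $Q=0$:

$$\theta=\bar\theta,\quad x=0,\quad v=\Omega(\bar\theta),\quad b=-k(\bar\theta),\quad u=w=0.$$

It is confined, because the zero control is admissible from every state.

A multiplier exists by Michel's theorem. The maximum condition in $v$ shows that the price of $\theta$ is zero. The condition in $u_i$ reads $P_i\bar y^N=ae^{-rt}\bar z_i^{\,\ell}$, so $P_i=ap_i$ by (14). Hence $a>0$, and the multiplier is unique up to a factor. Formula (13) and the inequality $\chi_1(0)>K$ give (7) for $d=1$ and (8) for $d=2$. The solution admits the speeds $W$ by (10). This proves the corollary.

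Now delete the controls $w$. The optimal solution and its multiplier are unchanged, and the optimal control is uniformly interior. The set of speeds at $\bar X(t)$ is

$$[-R,R]^{n-d}\times[-Re^{-\gamma t},Re^{-\gamma t}]^d.$$

For $N=2$ we have $[\partial_y,[\partial_y,y^2\partial_{x_i}]]=2\partial_{x_i}$, so the system is 3-generating. This proves Theorem 3.

REMARKS: Take $d=2$ and $K>0$. A trajectory $X$ which moves to $x=(-1,-1)$ and rests there has $P\cdot(\bar X-X)\to+\infty$. So the form of transversality used in sufficiency theorems, condition (13) of [**14**], fails too.

Since $\bar g_X=0$, the integral formula for the prices in [**4**, **5**] converges absolutely and gives the wrong answer $P=0$. Other failures of that formula were found by Khlopin [**13**].

The boundary of $E$ is not responsible for the result. The Appendix gives a smooth version with $E=R^n$ and bounded $g$.

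## 5. CONCLUSION

Among assumptions which prescribe a fixed set of available speeds, Michel's is, up to convexification, the weakest that gives the transversality condition for confined solutions. One unrestricted price direction leaves a zero lower limit, and two allow divergence at any exponential rate. Discounting, boundedness, polynomial data, uniqueness, normality and local controllability, taken together, do not restore the condition. Our examples are not concave problems in state and control jointly, and we do not know the least dimension in which Theorem 3 holds.

## APPENDIX

PROOF OF LEMMA 1: We combine Michel's change of time with penalized finite horizon problems, following [**4**, **11**, **12**]. The additional point is a choice of penalty which makes the errors small on the whole of $[0,T]$.

We use the standard facts on relaxed controls over a finite horizon [**17**]. These controls are measurable families $m_t$ of probability measures on the compact control set. They form a weakly compact set in which piecewise constant controls are dense. Trajectories and integral criteria depend continuously on them. An optimum with free endpoint and inactive state constraints satisfies the maximum principle in normal form, with zero terminal prices.

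*The auxiliary problem.* Choose $\delta>0$ so that the closed $2\delta$-neighborhood of the optimal path lies in $E$ and $V$ is bounded below on it. For controls $(c,v)\in B\times[1/2,3/2]$, consider

$$\dot Y=vf(Y,c),\quad Y(0)=X_0,\qquad \dot h=v-1,\quad h(0)=0,$$

with the constraints $|Y-\bar X|\le\delta$ and $|h|\le\delta$. Put $\lambda=Te^{-rT}$ and $D(t,c,v)=\operatorname{dist}(c,\bar C(t))+|v-1|$. Let $m_t$ be a relaxed control maximizing

$$\int_0^T\big[ve^{-r(t+h)}g(Y,c)-\lambda(|Y-\bar X|^2+h^2+D)\big]\,dt.$$

Take any piecewise constant control which satisfies the constraints with $2\delta$ in place of $\delta$. The change of time $t\mapsto t+h(t)$ turns it into a trajectory of (2) on $[0,T+h(T)]$. This trajectory has a continuation worth at least $-Le^{-rT}$. Optimality of $(\bar X,\bar C)$ therefore gives

$$\int_0^Tve^{-r(t+h)}g(Y,c)\,dt\le\int_0^Te^{-rt}\bar g\,dt+Le^{-rT}.$$

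By density the same bound holds for $m_t$. Comparing $m_t$ with the control $(\bar C,1)$, we obtain

$$(16)\qquad \int_0^T\Big(|Y-\bar X|^2+h^2+\int D\,dm_t\Big)dt\le L/T.$$

The functions $Y-\bar X$ and $h$ are Lipschitz, uniformly in $T$. Their suprema on $[0,T]$ thus tend to zero, and the constraints are inactive for large $T$.

The maximum principle now gives functions $p,q$, vanishing at $T$, such that

$$\dot p=-\int v\big(e^{-r(t+h)}g_X+pf_X\big)dm_t+2\lambda(Y-\bar X),\qquad \dot q=r\int ve^{-r(t+h)}g\,dm_t+2\lambda h.$$

Moreover, for almost all $t$, the measure $m_t$ is concentrated on the maximizers of

$$v\big(e^{-r(t+h)}g(Y,c)+p\cdot f(Y,c)+q\big)-\lambda D.$$

Since $\lambda T\le L\omega(t)$ for $t\le T$, we have $|q|\le L\omega$.

*The errors.* Let $\varpi$ be a bounded, continuous, nondecreasing modulus of continuity for $v$, $vf$, $vf_X$, $ve^{-rh}g$ and $ve^{-rh}g_X$ on the compact set of arguments in use. Put

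$$\varepsilon_T(t)=\int\varpi(|Y-\bar X|+|h|+D)\,dm_t.$$

For each $\alpha>0$ there is $L_\alpha$ with $\varpi(s)\le\alpha+L_\alpha s$. So (16) implies (ii).

Write $\mathcal E=\varepsilon_T(|p|+\omega)+\lambda$ and $\mathcal H(c)=e^{-rt}g(\bar X,c)+p\cdot f(\bar X,c)+q$. The conditions above yield

$$(17)\qquad |\dot p+pA+e^{-rt}\bar g_X|+|\dot q-re^{-rt}\bar g|\le L\mathcal E,$$

and $v\mathcal H(c)\le\mathcal H(\bar C)+L\mathcal E$ for all $(c,v)$. Taking first $c=\bar C(t)$ with $v=1\pm1/2$, and then $v=1$, we find

$$(18)\qquad |\mathcal H(\bar C)|\le L\mathcal E,\qquad \mathcal H(c)\le L\mathcal E\quad\text{for all }c.$$

Set $a_T=1/(1+|p(0)|)$ and $P_T=a_Tp$. Then (17) and (18) give (6).

*The limit.* By Gronwall's inequality, $P_T$ and $a_Tq$ are uniformly bounded and uniformly Lipschitz on bounded intervals. Along a subsequence, $(a_T,P_T,a_Tq)$ converges locally uniformly to some $(a,P,q_*)$ with $a+|P(0)|=1$. Also $a_T\mathcal E\to0$ in $L^1$ on bounded intervals.

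In the limit, (17) gives (3) and $\dot q_*=rae^{-rt}\bar g$. Since $|q_*|\le L\omega$, the function $-q_*$ equals the right side of (4). Finally, (18) gives the maximum condition and (4), almost everywhere and hence at the continuity points of $\bar C$. The lemma is proved.

PROOF OF THEOREM 1, (i) AND (ii): Put $s_t(p)=\max\{0,\max_{w\in W}p\cdot O(t)w\}$. If $d(W)=0$, compactness of the unit sphere gives $|p|\le Ls_t(p)$. By (5), $|P(t)|\le Lae^{-rt}$ for large $t$. If $a=0$, this and (3) would give $P\equiv0$. So (i) holds.

Let $d(W)=1$, and let the unit vector $\nu(t)$ span the line containing $O(t)W^\circ$. For $\alpha>0$, the function $s_t$ has a positive lower bound, independent of $t$, on the unit vectors at distance at least $\alpha$ from this line. Hence

$$(19)\qquad \operatorname{dist}(p,R\nu(t))\le\alpha|p|+L_\alpha s_t(p)\qquad\text{for all }p.$$

Put $b(t)=(\nu A)\cdot\nu$. For every unit vector $e$,

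$$|(eA)\cdot e-b|\le3\|A\|\operatorname{dist}(e,R\nu),$$

and $A$ is bounded. Take the functions of Lemma 1. Apply this inequality to $e=P_T/|P_T|$, use (6) and (19), and rename $\alpha$. For every $\alpha>0$ and almost every large $t\le T$, we obtain

$$(20)\qquad \Big|\frac d{dt}|P_T|+b|P_T|\Big|\le(\alpha+L_\alpha\varepsilon_T)|P_T|+L_\alpha\omega.$$

This also holds at the zeros of $P_T$ where $|P_T|$ is differentiable, since the derivative is zero there. By (3) and (5), $P$ satisfies (20) with $\varepsilon_T=0$.

Suppose that, for some $\gamma<r$, we have $|P(t)|\ge e^{-\gamma t}$ for all large $t$. Put $\phi(t)=(1+t)^2e^{-(r-\gamma)t}$ and $U_T=|P_T|/|P|$. The terms in $b$ cancel in the derivative of this ratio, and

$$|\dot U_T|\le(2\alpha+L_\alpha\varepsilon_T+L_\alpha\phi)U_T+L_\alpha\phi,\qquad U_T(T)=0.$$

Choose $\alpha=(r-\gamma)/8$. By Lemma 1(ii), for large $T$,

$$L_\alpha\int_t^s\varepsilon_T\le1+(r-\gamma)(s-t)/4\qquad(t\le s\le T).$$

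Since $\phi$ is integrable, Gronwall's inequality, applied backwards from $T$, gives

$$U_T(t)\le L\int_t^\infty e^{(r-\gamma)(s-t)/2}\phi(s)\,ds,$$

with $L$ independent of $t$ and $T$. The left side tends to 1 as $T\to\infty$, while the right side is less than 1 for large $t$. This is a contradiction. So for each $\gamma<r$ there are arbitrarily large $t$ with $|P(t)|<e^{-\gamma t}$, which proves (ii).

PROOF OF THEOREM 2: We first recall a second order multiplier rule (see Arutyunov [**3**]). Let 0 be a local maximum of $\phi_0$ on a Euclidean space, subject to $\phi=0\in R^n$, where $\phi_0,\phi$ are $C^2$. *Then, for some nonzero $(a,\pi_0)$ with $a\ge0$, the function $a\phi_0+\pi_0\cdot\phi$ has zero gradient at 0, and its Hessian there has at most $n$ positive eigenvalues.*

To see this, maximize $\phi_0(\alpha)-|\alpha|^4-j|\phi(\alpha)|^2/2$ on a small closed ball. The maximizers $\alpha_j$ tend to 0. At $\alpha_j$, the function $\phi_0-j\phi(\alpha_j)\cdot\phi$ has gradient $O(|\alpha_j|^3)$. Its Hessian is at most $O(|\alpha_j|^2)$ on $\ker\phi'(\alpha_j)$, a subspace of codimension at most $n$. Normalize $(1,-j\phi(\alpha_j))$ and pass to a limit.

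*Choice of the multiplier.* Consider the countable family of control variations made up of the coordinate vectors times indicators of bounded rational intervals, together with bases of the spaces (22) below. Apply the rule to the span of the first $k$ variations, with the endpoint fixed at a time $T_k$ beyond their supports, where $T_k\to\infty$. Small variations are feasible because $\bar C$ is uniformly interior. Let $P_k$ solve (3) with terminal value $\pi_0$. Normalize $|(a_k,P_k(0))|=1$ and take a limit $(a,P)\ne0$.

Let $\delta X$ be the linearized response to a variation $\delta c$. Integration by parts shows that the first and second derivatives of the Lagrangian are

$$(21)\qquad \int H_c\,\delta c\,dt\qquad\text{and}\qquad I(\delta c)=\int H''[(\delta X,\delta c),(\delta X,\delta c)]\,dt,$$

where $H''$ is the Hessian in $(X,c)$. In the limit, $H_c=0$ almost everywhere, and concavity gives the maximum condition. Moreover, $I$ cannot be positive definite on an $(n+1)$-dimensional space of combinations of our variations whose responses have compact support. Otherwise it would be so for $(a_k,P_k)$ with $k$ large.

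*Oscillating variations.* Fix $i\ne j$, a sign, and rational numbers $t_0\ge0$ and $h\in(0,1]$. For complex $\alpha_1,\dots,\alpha_{n+1}$, define $\psi:[0,1]\to R^m$ and $\delta c$ by

$$(22)\qquad \psi_i(s)+\sqrt{-1}\,\psi_j(s)=\sum_{l=1}^{n+1}\alpha_l\big(e^{\pm2\pi\sqrt{-1}\,ls}-1\big),\qquad \delta c(t_0+hs)=\psi'(s).$$

The other components of $\psi$ vanish, and $\delta c=0$ outside $[t_0,t_0+h]$. This space has real dimension $2n+2$. The condition $\delta X(t_0+h)=0$ defines a subspace of dimension at least $n+2$, to which we restrict ourselves. We have

$$\delta X(t_0+hs)=h\sum_kF_k(\bar X(t_0))\psi_k(s)+O(h^2|\alpha|),\qquad \int_0^1\psi_i\psi_j'\,ds=\pm\pi\sum_ll|\alpha_l|^2.$$

Write $P_0=P(t_0)$ and $a_0=ae^{-rt_0}$. On the interval, $P=P_0+O(h(|P_0|+a_0))$. The leading part of (21) comes from the terms $2\delta c_k\,P\cdot F_k'\delta X$. Since $\psi(0)=\psi(1)=0$, we get

$$I(\delta c)=\pm2\pi h^2\,P_0\cdot[F_i,F_j](\bar X(t_0))\sum_ll|\alpha_l|^2+O\big((h^3|P_0|+ha_0)|\alpha|^2\big),$$

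uniformly in $t_0$ and $h$. This form is not positive definite for either sign. Therefore

$$|P_0\cdot[F_i,F_j](\bar X(t_0))|\le L(h|P_0|+a_0/h).$$

From $H_c=0$ we also have $|P_0\cdot F_i(\bar X(t_0))|\le La_0$. These fields and brackets span $R^n$ uniformly along the path, so $|P_0|\le L(h|P_0|+a_0/h)$. Fixing $h$ small gives $|P(t)|\le Lae^{-rt}$ for rational $t$, and hence for all $t$. In particular $a>0$.

Finally, (3) and the maximum condition imply that $M$ is locally Lipschitz with $\dot M=-rae^{-rt}\bar g$ [**16**]. Since $P\to0$, we have $M\to0$, and (4) follows. The theorem is proved.

PROOF OF LEMMA 2: Fix $i$ and omit it from the notation. Write $\|\phi\|^2=\int_0^\infty e^{-rt}|\phi|^2dt$. The quantity to be bounded is at most $L\|u\|\le LQ^{1/2}$. So we may assume that $Q$ is positive and smaller than any fixed constant. Put

$$Q=e^{-rS},\qquad \Delta(t)=Q^{1/2}e^{rt/2}.$$

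*Step 1: deviations from the reference path.* By (12),

$$|\theta(t)-\bar\theta(t)|\le\int_0^te^{r(t-t')/4}\,|v-\Omega(\theta)|(t')\,dt'.$$

The Cauchy–Schwarz inequality gives $|\theta-\bar\theta|\le L\Delta$. After multiplication by $e^{-rt/2}$, the right side is a convolution with the integrable kernel $e^{-rt/4}$. So Young's inequality gives $\|\theta-\bar\theta\|\le LQ^{1/2}$.

Define

$$J(t)=\int_0^t\big(b+k(\bar\theta)\big)\,dt'.$$

Since $k$ is Lipschitz on $E$, we have $\|\dot J\|\le LQ^{1/2}$, and hence $|J|\le L\Delta$.

Replacing $z^\ell$ by $\bar z^\ell$ changes the integral in the lemma by at most $L\|\theta-\bar\theta\|\,\|u\|\le LQ$. By (14), it remains to prove

$$(23)\qquad \int_0^\infty p\,\bar y^Nu\,dt\ge-LQ.$$

*Step 2: a date at which the price is small.* The values of $1+\eta t$ at which $\chi(\bar\xi(t))=-\mu$ form a geometric progression of ratio $\sigma$. For $Q$ small, one of these dates $s$ satisfies

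$$\frac S{\beta\sigma}-\frac1\eta\le s\le\frac S\beta.$$

Since $\mu=r\beta\sigma$, we have $p(s)=e^{-\mu s}\le LQ$. Also $\Delta\le1$ on $[0,s]$, so $J$ is bounded there. Equations (14) and (15) give the identity

$$\frac d{dt}\big(pe^{-J}x\big)=pe^{-J}(y^Nu-w).$$

Using $x(0)=0$, $w\ge0$ and $|x(s)|\le2$, we obtain

$$(24)\qquad \int_0^spe^{-J}y^Nu\,dt\ge p(s)e^{-J(s)}x(s)\ge-LQ.$$

*Step 3: comparison of* (23) *and* (24). On $[0,s]$, Step 1 and $\bar y\le1$ give

$$|e^{-J}y^N-\bar y^N|\le L(\bar y^{N-1}\Delta+\Delta^N).$$

Three integrals remain to be bounded. In each we use $p\le e^{K_1t}$ and the Cauchy–Schwarz inequality. By the first condition in (11),

$$\int_0^sp\,\bar y^{N-1}\Delta|u|\,dt\le Q^{1/2}\int_0^\infty e^{(K_1+r-\gamma(N-1)/N)t}\,e^{-rt/2}|u|\,dt\le LQ.$$

Next, $K_1+(N+1)r/2=\beta(N-1)r/2>0$ and $\beta s\le S$, so

$$\int_0^sp\,\Delta^N|u|\,dt\le Q^{N/2}\int_0^se^{\beta(N-1)rt/2}\,e^{-rt/2}|u|\,dt\le LQ^{(N+1)/2}e^{(N-1)rS/2}=LQ.$$

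Finally, by the second condition in (11),

$$\int_s^\infty p\,\bar y^N|u|\,dt\le\int_s^\infty e^{-\mu t/2}\,e^{-rt/2}|u|\,dt\le Le^{-\mu s/2}Q^{1/2}\le LQ.$$

Together with (24), these bounds give (23). The lemma is proved.

THE VERSION WITH $E=R^n$: Take a smooth, nondecreasing, 1-Lipschitz map from $R$ into $(-2,2)$ which is the identity on $[-3/2,3/2]$. Apply it to every state coordinate occurring in $g$, and to $y$ in (15). Then $g$ is bounded, and (12) and the Lipschitz bounds hold on the whole space.

The only other use of $E$ in Lemma 2 was the bound on $x(s)$. If $|x|$ reached 1 by time $s$, it would first spend a fixed positive time between $1/2$ and 1, because its speed is bounded there. The term $|x|^2$ in $\Psi$ would then give $LQ\ge e^{-rs}\ge Q^{1/\beta}$. Since $\beta>1$, this is impossible for small $Q$. So Lemma 2 still holds, and the optimal solution and its multiplier are the same as before.
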